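# Quantum multivariate Monte Carlo estimation with a square-root dependence on the walk length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many transition queries a quantum algorithm needs to estimate the expected vector-valued reward of an $n$-state Markov chain over a horizon $H$. The algorithm of Cornelissen and Jerbi runs the chain $\widetilde O(N)$ times, where $N$ depends on the precision, the dimension and the norms. It thus makes $\widetilde O(NH)$ queries, and their matching lower bound uses about $NH$ states. We show that $\widetilde O((N+n)\sqrt H)$ queries suffice for every chain, with no reversibility, mixing or sparsity assumption, and with the same number of reward queries up to logarithmic factors. For path-dependent rewards we prove that the complexity is $\widetilde\Theta(\min\{NH,(N+n)\sqrt H\})$, once $N$ and $n$ are at least of the order of the dimension. On any given state space, the high-precision dependence on the effective depth $T^*$ drops from $(T^*)^2$ to $(T^*)^{3/2}$.

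## 1 Introduction

A Monte Carlo computation is expensive for two reasons: it needs many runs, and each run takes many steps. Quantum mean estimation reduces the number of runs quadratically [Mon15], but it still executes every step of each run.

Cornelissen and Jerbi [CJ21] analyzed both costs for Markov reward processes with $d$-dimensional rewards. Suppose that the rewards are bounded by $R_{\max}$ in $\ell_q$-norm, and that the estimate must be $\varepsilon$-accurate in $\ell_p$-norm. For cumulative rewards with effective depth $T^*$, they obtain the transition query complexity

$$\widetilde\Theta\Big((T^*)^2\,\frac{R_{\max}}{\varepsilon}\,d^{\xi}\Big),\qquad \xi=\frac1p+\max\Big\{0,\frac12-\frac1q\Big\}.$$

The state spaces of their hard instances grow as $\varepsilon$ decreases. Their result therefore leaves open what the problem costs on a given state space.

**Main contributions.** For a chain with $n$ states, we prove the upper bound

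$$\widetilde O\Big((T^*)^{3/2}\,\frac{R_{\max}}{\varepsilon}\,d^{\xi}+n\sqrt{T^*}\Big).$$

Up to logarithms, the number of states enters only through an additive term that does not depend on the precision. The result covers all three settings of [CJ21], all $p$ and $q$, and all rotations. It keeps their reward query complexities.

Table 1 lists our bounds. For a single reward at depth $T$, put $H=T$ and $N=R_{\max}d^\xi/\varepsilon$. In the other two settings, put $H=T^*$ and $N=T^*R_{\max}d^\xi/\varepsilon$.

| Setting | [CJ21] | Theorem 4.7 | Theorem 5.5 |
|---|---|---|---|
| Exact-depth, cumulative-depth | $\widetilde O(NH)$ | $\widetilde O(\min\{NH,(N+n)\sqrt H\})$ | $\widetilde\Omega(\min\{NH,(N+n)\sqrt H\})$ |
| Path-independent | $\widetilde O(NH)$ | $\widetilde O(\min\{NH,(N+n)\sqrt H\})$ | $\Omega(\min\{NH,(N+\sqrt{Nn})\sqrt H\})$ |

*Table 1: Transition queries for $n$ states. The lower bounds assume $H\ge C$, $N\ge Cd$ and $n\ge d+2$, for a universal constant $C$.*

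The first row is tight throughout this range. The second is tight for $n=O(N)$ and for $n=\Omega(NH)$, and has a gap of at most $\widetilde O(H^{1/4})$ in between. In all settings, the full saving of $\sqrt H$ is available precisely when $n=\widetilde O(N)$.

**Quantum algorithms.** We place a stack of independent successor states at every state, as in [DF91, Wil96], and hold all stacks in superposition. Given one copy of this product state, a mean over walks of length $L$ can be written into a phase at a cost of $O(\sqrt L)$ queries per unit of phase. The copy is not consumed. We then show that large enough stacks can be found and prepared with $\widetilde O(n\sqrt L)$ queries, although they may hold $nL$ entries. This rests on an inequality for the Green function: few states can be both revisited often and have many distinct successors.

**Lower bounds.** We hide bits in weakly biased transitions and let the value function count their parities. A path-dependent reward can decode $w^2$ such bits from only $2w$ states, which produces the term $n\sqrt H$.

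**Related work.** Later mean estimators [CHJ22, KO23, Tan25] obtain variance-dependent bounds and remove logarithmic factors. They treat a whole run as one black box, so each of their calls costs $H$ transitions. For scalar, discounted, path-independent rewards, Wang et al. [WSK+21] estimate the values of all states with $\widetilde O(nN\sqrt H)$ queries at high precision; see [Dor26] for recent work on the associated planning problem. For one initial state, we replace the product $nN$ by a sum.

Quantum fast-forwarding [AS19] and amortized quantum walks [CAG26] give square-root savings for reversible chains, and [CPM25] treats stationary distributions of nonreversible chains. We know of no earlier bound of our form for general chains and general functions of the path.

Several ingredients are borrowed:

- State conversion comes from [LMR+11, BY23, BJY24].
- The reward conversions and the Fourier readout come from [CJ21], which builds on [Jor05, GAW19].
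- Reusing a quantum sample appears in [HW20, CH23].
- Our martingale step is related to the total-variance argument of [AMK12] and to the decision-tree inequality of [OSSS05].
- Our stack preparation is a probabilistic analogue of the guessing algorithms of [LL16, BT20].

**Organization.** Section 2 collects the tools and Section 3 states the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives applications, and Section 7 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$. Tildes hide factors polylogarithmic in $n,H,N,d$. All Hilbert spaces are finite-dimensional, and vectors in brackets need not be normalized. Oracles may be controlled and inverted. Only queries are counted.

### 2.2 State conversion

Let $x$ range over the possible inputs, and let $Z_x^{(1)},Z_x^{(2)}$ be Hermitian unitaries. A kernel $E(x,y)$ has *cost* $(c_1,c_2)$ if there are vectors such that

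$$E(x,y)=\sum_{i=1}^2\langle a_x^i|(Z_x^{(i)}-Z_y^{(i)})\otimes I|b_y^i\rangle,\qquad \|a_x^i\|^2+\|b_x^i\|^2\le c_i(x).$$

Direct sums, tensor products and exchanging $a$ with $b$ give three rules:

1. Costs add when kernels are added.
2. Multiplying a kernel by $\langle\Gamma_x|\Gamma'_y\rangle$ multiplies its cost at $x$ by at most $\max\{\|\Gamma_x\|^2,\|\Gamma'_x\|^2\}$.
3. The adjoint $E^*(x,y)=\overline{E(y,x)}$ has the same cost as $E$.

The following lemma is a form of the implementation theorem of [BY23, BJY24]. We prove it to keep the two query counts explicit.

**Lemma 2.1 (State conversion).** *Let $\sigma_x,\tau_x$ be unit vectors, and suppose that $E(x,y)=\langle\sigma_x|\sigma_y\rangle-\langle\tau_x|\tau_y\rangle$ has cost $(c_1,c_2)$. For all positive integers $K_1,K_2$, there is a circuit with $K_i$ calls to $Z_x^{(i)}$ that maps $|\sigma_x\rangle|0\rangle$ to $|\tau_x\rangle|0\rangle$ with norm error at most*

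$$\sqrt{2c_1(x)/K_1+2c_2(x)/K_2}.$$

*An oracle whose cost is identically zero need not be called.*

*Proof.* Fix $i$ and suppress it, along with identity factors. Put

$$w_x=\tfrac12\big((Z_xa_x+b_x)\oplus(a_x-Z_xb_x)\big),$$

so that $\|w_x\|^2\le c(x)/2$. Expanding gives

$$\langle w_x|(I-Z_xZ_y)|w_y\rangle=\tfrac12\langle a_x|(Z_x-Z_y)|b_y\rangle+\tfrac12\langle b_x|(Z_y-Z_x)|a_y\rangle.$$

The sum over $i$ is $(E+E^*)/2=E$. Hence the two families

$$\sigma_x\oplus Z_x^{(1)}w_x^1\oplus Z_x^{(2)}w_x^2\qquad\text{and}\qquad\tau_x\oplus w_x^1\oplus w_x^2$$

have the same Gram matrix. Some input-independent unitary $U$ therefore maps the first to the second.

Let $K=K_1K_2$, and consider the vector

$$K^{-1/2}\big(\sigma_x^{\oplus K}\oplus(w_x^1)^{\oplus K_2}\oplus(w_x^2)^{\oplus K_1}\big).$$

For $j=0,\dots,K-1$, proceed as follows. If $K_2$ divides $j$, apply $Z_x^{(1)}$ to all slots of $w^1$, which is one controlled call. If $K_1$ divides $j$, apply $Z_x^{(2)}$ to all slots of $w^2$. Then apply $U$ to slots $j$, $j\bmod K_2$ and $j\bmod K_1$ of the three parts.

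This turns each $\sigma_x$ into $\tau_x$ and restores the other slots. Starting without the $w$-parts gives an error of at most twice their norm, which is at most the stated bound. ∎

### 2.3 Oracle conversion techniques

A circuit $U$ *block-encodes* a real number $a$ if $\langle0|U|0\rangle=a$. Block-encodings are closed under linear combinations whose coefficients have $\ell_1$-norm at most one. An acceptance probability can be block-encoded with two uses of its circuit. Conversely, the Hadamard test accepts with probability $(1+a)/2$.

We also use two results of [GSLW19].

- *Amplification.* If $|\Gamma a|\le1/2$, a block-encoded number or acceptance amplitude $a$ can be replaced by $\Gamma a$, to within $\delta$, with $O((1+\Gamma)\log((2+\Gamma)/\delta))$ uses.
- *Logarithm.* If $|a|\le1/2$, then $O(\log(1/\delta))$ uses of the phase $e^{ia}$ block-encode $2a/\pi$ to within $\delta$.

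## 3 Multivariate Monte Carlo estimation

### 3.1 Walks and rewards

We use the model of [CJ21]. A walk $s_0,s_1,\dots$ moves on a known set $S$ of $n$ states, from a known $s_0$, according to an unknown transition matrix $P$. Its value is

$$V=\mathbb E\sum_{t=0}^T\beta_tR^{(t)}(s_0,\dots,s_t),\qquad R^{(t)}:S^{t+1}\to\mathbb R^d,\quad\|R^{(t)}(\cdot)\|_q\le R_{\max}.$$

There are three settings.

- *Exact-depth:* $\beta_T=1$ and the other weights vanish. We put $H=T$ and $W=1$.
- *Cumulative-depth:* $\beta_t=\gamma^t$ with $\gamma\in[0,1]$, and $T=\infty$ is allowed if $\gamma<1$. We put $H=W=T^*=\min\{T,1/(1-\gamma)\}$.
- *Path-independent:* the special case of cumulative-depth in which $R^{(t)}(s_0,\dots,s_t)=R_S(s_t)$.

Given an orthogonal matrix $O$, the task is to output $\mathbf v$ with $\|\mathbf v-OV\|_p\le\varepsilon$, with probability at least $2/3$. We write

$$\rho=d^{\max\{0,1/2-1/q\}},\qquad N=\frac{WR_{\max}\,\rho\,d^{1/p}}{\varepsilon}.$$

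Note that $\|r\|_2\le\rho\|r\|_q$ and $\|Or\|_p\le\rho\,d^{1/p}\|r\|_q$ for all $r\in\mathbb R^d$.

### 3.2 Access models

The transition oracle is any unitary satisfying

$$D_P|s\rangle|0\rangle=|s\rangle|\psi_s\rangle,\qquad|\psi_s\rangle=\sum_{s'}\sqrt{P(s,s')}\,|s'\rangle.$$

A reward oracle is controlled on the argument of the reward. Writing $r$ for that reward divided by $R_{\max}$, it acts in one of four ways.

| Type | Action | $\chi$ |
|---|---|---|
| Phase | Multiplies index $j$ by $e^{ir_j/2}$ | $d$ |
| Probability | On index $j$, sets a flag with amplitude $\sqrt{r_j}$ | $d^{1-1/(2q)}$ |
| Distribution | Produces index $j$ with amplitude $\sqrt{r_j/d^{1-1/q}}$ | $d^{1-1/q}$ |
| Lattice | Multiplies grid point $u$ by $e^{i\langle u,r\rangle/(2\Lambda)}$ | $d^{1-1/q}$ |

The second and third types require nonnegative rewards. The lattice oracle is supplied on the trimmed grid of Section 4.4, and $\Lambda$ is the largest norm of its points in the dual of $\ell_q$.

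An input $x$ consists of both oracles. From now on,

$$Z_x^{(1)}=|1\rangle\langle0|\otimes D_P+|0\rangle\langle1|\otimes D_P^\dagger.$$

For $a_x\in\mathbb C^S$, we have $\langle1,s,a_x|(Z_x^{(1)}-Z_y^{(1)})|0,s,0\rangle=\langle a_x|\psi_{x,s}-\psi_{y,s}\rangle$. Rescaling the two vectors shows that, for every $\alpha>0$,

$$\langle a_x|\psi_{x,s}-\psi_{y,s}\rangle\quad\text{has cost}\quad\big(\alpha+\|a_x\|^2/\alpha,\ 0\big).\tag{1}$$

## 4 Quantum algorithms

We first turn the rewards into acceptance probabilities. Next, we average these probabilities over walks using stacks, and then show how to prepare the stacks. The last subsection assembles the estimator.

### 4.1 Reward oracle conversions

This step repackages the constructions of [CJ21, Sections 4.1 and 4.2].

**Lemma 4.1 (Testing an inner product).** *Let $\|u\|_\infty\le b$. With $O((\chi/\rho)\operatorname{polylog}(d/\delta))$ reward queries, a circuit can accept with probability within $\delta$ of*

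$$\frac12+\frac{\langle u,r\rangle}{4b\rho}$$

*whenever $|\langle u,r\rangle|\le b\rho$. For lattice access, we assume that the grid contains $u$ and lies in $[-b,b]^d$.*

*Proof.* Put $v=u/b$, with positive and negative parts $v^\pm$. By the Hadamard test, it suffices to block-encode $\langle v,r\rangle/(2\rho)$.

With a phase oracle, the logarithm and a linear combination block-encode $\langle v,r\rangle/(\pi d)$. With a lattice oracle, the logarithm block-encodes $\langle u,r\rangle/(\pi\Lambda)$, where $\Lambda\le b\,d^{1-1/q}$. In both cases, we amplify.

A distribution query followed by a rotation controlled on $j$ accepts with probability $\langle v^\pm,r\rangle/d^{1-1/q}$. We block-encode half the difference of these two probabilities and amplify.

A probability query on a suitable superposition of indices accepts with probability $\langle v^\pm,r\rangle/d\le d^{-1/q}$. Multiplying the amplitude by $d^{1/(2q)}/2$ reduces this to the distribution case, up to a factor of four.

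Internal errors polynomially small in $\delta/d$ suffice throughout. ∎

### 4.2 Computation of the value function from stacks

Fix a walk length $L$ and integers $1\le k_s\le L$. At each state $s$, place a stack of $k_s$ cards drawn independently from $P(s,\cdot)$. The corresponding quantum state is

$$|\Phi_x\rangle=\bigotimes_{s\in S}|\psi_{x,s}\rangle^{\otimes k_s}.$$

A card configuration $\omega$ determines a *stack walk* $\tau(\omega)$ of $L$ steps from $s_0$. At $s$, the walk reads the first unread card of that stack and moves to the state shown on it. If the stack is exhausted, the walk stays at $s$. When all $k_s=L$, this is exactly the Markov chain.

A *tester* is a circuit that, on classical input $(u,\tau)$, accepts with some probability $f_x(u,\tau)$. Here $u$ lies in a finite set $\mathcal G$. Put

$$F_x(u)=\mathbb E_\omega f_x(u,\tau(\omega)).$$

Let $Z_x^{(2)}$ run the tester, negate its rejecting subspace, and undo the tester. Its diagonal entry at $|u,\tau,0\rangle$ is $2f_x(u,\tau)-1$.

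**Lemma 4.2 (Cost of a difference of means).** *For each $u$, the kernel $\langle\Phi_x|\Phi_y\rangle(F_x(u)-F_y(u))$ has cost $(2\sqrt L,1)$.*

*Proof.* Suppress $u$, and let $\hat f_x$ be the diagonal operator with entries $f_x(\tau(\omega))$. Put $A(x,y)=\langle\Phi_x|(\hat f_x-F_x)|\Phi_y\rangle$. The kernel equals

$$-A(x,y)+\langle\Phi_x|(\hat f_x-\hat f_y)|\Phi_y\rangle+A^*(x,y).$$

The middle term has cost $(0,1)$, as witnessed by

$$a_x=b_x=\frac1{\sqrt2}\sum_\omega\langle\omega|\Phi_x\rangle\,|u,\tau(\omega),0\rangle|\omega\rangle.$$

It remains to show that $A$ has cost $(\sqrt L,0)$.

For a prefix $\pi$ of the stack walk, let $p_x(\pi)$ be its probability. The prefix determines which cards have been read and what they show. Let $M_x(\pi)$ be the mean of $f_x$ when the walk is continued from $\pi$ with independent unread cards. Then $f_x(\tau)-F_x$ is the sum of the increments of the martingale $M_x$ along $\tau$. A step at an exhausted stack has increment zero.

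Consider a prefix $\pi$ of fewer than $L$ steps, ending at a state $s$ whose stack is not exhausted. Define

$$|a_{x,\pi}\rangle=\sum_{s'}\sqrt{P_x(s,s')}\,\big(M_x(\pi s')-M_x(\pi)\big)|s'\rangle.$$

The increments have conditional mean zero and are mutually orthogonal. Therefore

$$\langle a_{x,\pi}|\psi_{x,s}\rangle=0,\qquad\sum_\pi p_x(\pi)\|a_{x,\pi}\|^2=\operatorname{Var}f_x\le\tfrac14,\qquad\sum_\pi p_x(\pi)\le L.\tag{2}$$

The set of cards still unread after the next step depends only on $\pi$. Let $\Gamma_{x,\pi}$ be $\sqrt{p_x(\pi)}$ times the product of their quantum states. Expand $A$ into increments, and sum separately over the read cards, the next card and the remaining cards. This gives

$$A(x,y)=\sum_\pi\langle\Gamma_{x,\pi}|\Gamma_{y,\pi}\rangle\langle a_{x,\pi}|\psi_{y,s}\rangle=-\sum_\pi\langle\Gamma_{x,\pi}|\Gamma_{y,\pi}\rangle\langle a_{x,\pi}|\psi_{x,s}-\psi_{y,s}\rangle.$$

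By (1), (2) and the rules of Section 2.2, the transition cost is at most

$$\sum_\pi p_x(\pi)\big(\alpha+\|a_{x,\pi}\|^2/\alpha\big)\le\alpha L+\frac1{4\alpha}.$$

Take $\alpha=1/(2\sqrt L)$. ∎

The bound does not depend on the number of cards. The factor $\langle\Phi_x|\Phi_y\rangle$ is present in any conversion that keeps a copy of the stacks, so we can use the lemma as follows.

**Lemma 4.3 (Writing means into phases).** *For $\theta\ge1$ and $0<\delta<1$, the conversion*

$$\frac1{\sqrt{|\mathcal G|}}\sum_u|u\rangle|\Phi_x\rangle\ \longmapsto\ \frac1{\sqrt{|\mathcal G|}}\sum_ue^{i\theta F_x(u)}|u\rangle|\Phi_x\rangle$$

*can be performed with norm error $\delta$, using $O(\theta\sqrt L/\delta^2)$ calls to $D_P$ and $O(\theta/\delta^2)$ calls to the tester.*

*Proof.* Let $\eta=\theta/(2J)$ and $\zeta_x(u)=(1+i\eta F_x(u))/(1-i\eta F_x(u))$. Choose the integer $J$ so large that $\zeta_x(u)^J$ is uniformly within $\delta/2$ of $e^{i\theta F_x(u)}$.

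With these phases in the target, the difference of Gram matrices is the average over $u$ of

$$\langle\Phi_x|\Phi_y\rangle\big(1-\bar\zeta_x^J\zeta_y^J\big)=\sum_{j=0}^{J-1}\frac{2i\eta\,\bar\zeta_x^j\zeta_y^j}{(1+i\eta F_x)(1-i\eta F_y)}\,\langle\Phi_x|\Phi_y\rangle(F_x-F_y).$$

By Lemma 4.2 and rule 2, each summand has cost $2\eta\cdot(2\sqrt L,1)$. The total cost is $(2\theta\sqrt L,\theta)$. Apply Lemma 2.1 with error $\delta/2$. ∎

### 4.3 Preparation of the stacks

Preparing full stacks directly takes $nL$ queries. We now reduce this to $\widetilde O(n\sqrt L)$. Define

$$G=\sum_{t\ge0}\Big(1-\frac1{2L}\Big)^tP^t,\qquad g_s=G(s,s),\qquad m_s(k)=\sum_{s'}\min\{1,kP(s,s')\}.$$

The number $g_s$ controls how many cards are needed at $s$, and $m_s(k)$ bounds the expected number of distinct values among $k$ cards. Let $\nu_s$ count the visits of the chain to $s$ at times $0,\dots,L-1$. Let $\kappa_s\ge1$ be the least integer such that $\Pr[\nu_s>\kappa_s]\le1/2$ when the chain starts at $s$.

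**Lemma 4.4 (Returns and distinct successors).** *Every chain satisfies*

$$\sum_sg_s\,m_s(g_s)\le4nL.\tag{3}$$

*Moreover, $\kappa_s\le4g_s$, and from any initial state $\Pr[\nu_s>j\kappa_s]\le2^{-j}$ for every positive integer $j$.*

*Proof.* Each row of $G$ sums to $2L$. Stopping at the first visit to $s$ shows that $G(s',s)\le g_s$. Conditioning on the first step gives $g_s\le1+\sum_{s'}P(s,s')G(s',s)$, that is,

$$\sum_{s'}P(s,s')\big(g_s-G(s',s)\big)\le1.$$

The minimum of two numbers is at most any convex combination of them, so

$$\min\{1,g_sP(s,s')\}\le\frac{G(s',s)}{g_s}+\Big(1-\frac{G(s',s)}{g_s}\Big)g_sP(s,s').$$

Summing over $s'$ yields $g_sm_s(g_s)\le\sum_{s'}G(s',s)+g_s$. Summing over $s$ proves (3).

The discount in $G$ is at least $1/2$ for $t<L$. Hence $\mathbb E\nu_s\le2g_s$ from $s$, and Markov's inequality gives $\kappa_s\le4g_s$. The tail bound follows by induction on $j$, using the strong Markov property at visit number $(j-1)\kappa_s+1$. ∎

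A *card procedure* is a deterministic procedure that turns over cards from the tops of stacks of height $L$. It may choose the next stack, or stop, according to the cards it has seen. Its *transcript state* is $\sum_\pi\sqrt{p_x(\pi)}|\pi\rangle$, summed over its complete transcripts.

**Lemma 4.5 (Simulation of a card procedure).** *Fix a card procedure, $\lambda\ge1$ and $0<\delta<1$. There is a circuit with $O(n\sqrt L(\lambda^2+\log L)/\delta^2)$ calls to $D_P$ that prepares the transcript state with error $\delta$, for every $P$ with the following property: with probability at least $1-1/L$, the procedure turns at most $\lambda g_s$ cards at every $s$.*

*Proof.* Let $\tau_x$ be the transcript state. Telescoping over the internal nodes $\pi$ of the decision tree, with $s$ the stack chosen at $\pi$, gives

$$1-\langle\tau_x|\tau_y\rangle=\sum_\pi\sqrt{p_x(\pi)p_y(\pi)}\,\big(1-\langle\psi_{x,s}|\psi_{y,s}\rangle\big).$$

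For any real vector $\phi$, the last factor is the sum of $\frac12\langle\psi_{x,s}-\phi|\psi_{x,s}-\psi_{y,s}\rangle$ and its adjoint. By (1), its cost is $\alpha+\|\psi_{x,s}-\phi\|^2/\alpha$. Both $\phi$ and $\alpha$ may depend on $\pi$.

For card $j$ of stack $s$, take $\alpha=\sqrt L/j$. Let $\phi$ be the entrywise square root of the empirical distribution of the first $j-1$ cards of that stack, with $\phi=0$ if $j=1$. Write $e_{s,j}=\|\psi_s-\phi\|^2\le2$. The total cost is

$$\mathbb E\sum_{(s,j)\text{ turned}}\Big(\frac{\sqrt L}{j}+\frac{j\,e_{s,j}}{\sqrt L}\Big).\tag{4}$$

An empirical frequency $\hat a$ from $j-1$ samples with mean $a>0$ satisfies

$$\mathbb E\big(\sqrt{\hat a}-\sqrt a\big)^2\le\min\Big\{\mathbb E(\hat a+a),\ \frac{\mathbb E(\hat a-a)^2}{a}\Big\}\le\min\Big\{2a,\frac1{j-1}\Big\}.$$

Thus $j\,\mathbb Ee_{s,j}\le2m_s(j)$, also for $j=1$. This expectation is over all cards, whether turned or not.

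The first terms in (4) sum to at most $n\sqrt L(1+\ln L)$. Since $m_s(\lambda g_s)\le\lambda m_s(g_s)$, the second terms with $j\le\lambda g_s$ contribute at most

$$\frac{2\lambda^2}{\sqrt L}\sum_sg_sm_s(g_s)\le8\lambda^2n\sqrt L.$$

The remaining terms occur with probability at most $1/L$ and sum to at most $2nL^{3/2}$, so they contribute at most $2n\sqrt L$. Lemma 2.1 completes the proof. ∎

The algorithm does not know the numbers $g_s$. It can find suitable stack heights with the same lemma.

**Lemma 4.6 (Preparation of sufficient stacks).** *Let $0<\delta<1$ and $\ell=\lceil2\log_2(nL/\delta)\rceil+20$. With $O(\ell^5n\sqrt L)$ calls to $D_P$, we can produce heights $(k_s)$ and a quantum state such that, with probability at least $0.98$:*

1. *the stack walk is within total variation distance $\delta$ of the Markov chain;*
2. *the quantum state is within norm distance $0.01$ of $|\Phi_x\rangle$.*

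*Proof.* Consider the card procedure that runs the stack walk from each of the $n$ initial states, on the same stacks of height $L$. Each walk starts reading from the top of every stack, and reuses cards that are already turned. The walks are dependent, but each has the law of the chain. By Lemma 4.4, the procedure turns at most $4\ell g_s$ cards at every $s$, except with probability $n^22^{-\ell}\le1/L$.

Sample its transcript $\ell$ times using Lemma 4.5, each time with error $1/(100\ell)$. This takes $O(\ell^5n\sqrt L)$ queries. Let $\hat\nu_s$ be the largest of the $\ell$ observed values of $\nu_s$ for the walk started at $s$. For exact samples,

$$\Pr[\hat\nu_s<\kappa_s]\le2^{-\ell},\qquad\Pr[\hat\nu_s>\ell\kappa_s]\le\ell\,2^{-\ell}.$$

The first bound uses the minimality of $\kappa_s$. Allowing for the simulation error, we have $\kappa_s\le\hat\nu_s\le\ell\kappa_s$ for all $s$ with probability at least $0.98$. Assume that this holds, and set $k_s=\min\{L,\ell\hat\nu_s\}$.

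The walk on these stacks differs from the walk on full stacks only if some $\nu_s>k_s$. This has probability at most $n2^{-\ell}\le\delta$.

Finally, $k_s\le4\ell^2g_s$, and $\Phi_x$ is the transcript state of the procedure that turns exactly $k_s$ cards at each $s$. Lemma 4.5 prepares it with error $0.01$ using $O(\ell^4n\sqrt L)$ queries. ∎

### 4.4 Results

**Theorem 4.7 (Upper bounds).** *Let $N\ge1$. In each of the three settings, for all $p,q\in[1,\infty]$ and all orthogonal $O$, one quantum algorithm solves the estimation problem on $n$ states with*

$$\widetilde O\big(\min\{NH,\ (N+n)\sqrt H\}\big)$$

*calls to $D_P$ and $\widetilde O(WR_{\max}\chi d^{1/p}/\varepsilon)$ calls to the reward oracle.*

*Proof.* **Truncation.** In the exact-depth setting let $L=T$. Otherwise let $L=\min\{T,\lceil T^*\ln(4N)\rceil\}$. If $L<T$, then $T^*=1/(1-\gamma)$, and dropping the rewards after time $L$ changes $OV$ by at most $\gamma^LN\varepsilon\le\varepsilon/4$ in $\ell_p$-norm. Put $B=\sum_{t\le L}\beta_t\le2W$, and write the truncated value as $BR_{\max}v$. Then $\|v\|_q\le1$.

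**The grid.** For a large constant $C$, set

$$\delta=(CNd)^{-3},\qquad b=\sqrt{\ln(2d/\delta)},\qquad\theta=160\pi bN.$$

Let $M\ge\theta$ be a power of two, and let

$$\mathcal G=\Big\{O^Ty/M:\ y\in\big\{-\tfrac{M-1}2,\dots,\tfrac{M-1}2\big\}^d\Big\}.$$

The *trimmed grid* consists of its points with $\|u\|_\infty\le b$. For uniform $u\in\mathcal G$ and fixed $r$, Hoeffding's inequality gives

$$\Pr\big[|\langle u,r\rangle|>b\|r\|_2\big]\le2e^{-2b^2}\le\delta/d.$$

Hence, for each normalized reward $r$, the conditions $\|u\|_\infty\le b$ and $|\langle u,r\rangle|\le b\rho$ both hold except with probability $2\delta$.

**The tester.** On input $(u,\tau)$, reject if $\|u\|_\infty>b$. Otherwise choose $t\le L$ with probability $\beta_t/B$, and apply Lemma 4.1 to the reward at time $t$.

Prepare stacks by Lemma 4.6, and assume that it succeeds. Since $|\langle u,r\rangle|\le\rho\sqrt d/2$ always holds,

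$$\mathbb E_u\Big|F_x(u)-\frac12-\frac{\langle u,v\rangle}{4b\rho}\Big|\le\delta+\delta+2\delta\sqrt d\le4\delta\sqrt d.$$

The three terms come from the stacks, from Lemma 4.1 and from the exceptional grid points. Now use $|e^{ia}-e^{ia'}|^2\le2|a-a'|$. Up to a global phase, the target of Lemma 4.3 is within $(8\theta\delta\sqrt d)^{1/2}$ of

$$M^{-d/2}\sum_y\exp\Big(\frac{2\pi i}M\Big\langle y,\frac{\theta\,Ov}{8\pi b\rho}\Big\rangle\Big)|y\rangle|\Phi_x\rangle.\tag{5}$$

**Readout.** Apply the inverse Fourier transform to each coordinate of (5) and measure. By the standard phase estimation bound [NC00, Section 5.2.1], each outcome is within $5$ of $\theta(Ov)_j/(8\pi b\rho)$ with probability at least $5/6$. There is no wraparound, because $|(Ov)_j|\le\rho$. After rescaling, the error in that coordinate of the truncated value is at most

$$BR_{\max}\frac{40\pi b\rho}{\theta}\le\frac{\varepsilon}{2d^{1/p}}.$$

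Repeat $m=O(\log(2d))$ times with the same stack register, and take coordinatewise medians. With ideal states, all medians are this accurate with probability at least $0.99$. The total error is then below $\varepsilon$.

Run Lemma 4.3 with error $1/(100m)$, and choose $C$ so that $m(8\theta\delta\sqrt d)^{1/2}\le0.01$. With measurements deferred, norm errors add. Including the stack preparation, they total at most $0.03$. The overall success probability therefore exceeds $0.9$.

**Query count.** The stacks cost $\widetilde O(n\sqrt L)$ transition queries. The phases cost $\widetilde O(N\sqrt L)$ transition queries and $\widetilde O(N\chi/\rho)$ reward queries. Since $L=\widetilde O(H)$, this gives the second term of the minimum and the stated reward bound.

The term $NH$ is the bound of [CJ21]. To recover it here, omit the stacks and let the tester generate its own walk with $L$ transition queries. Then $F_x(u)-F_y(u)$ has cost $(0,1)$, and the same argument uses $\widetilde O(N)$ tester calls. ∎

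## 5 Lower bounds

We first prove a bound for any family of instances whose values count parities, and then construct three such families. Within each family the rewards are fixed, so the bounds hold even if the rewards are known.

### 5.1 Reduction to counting parities

Let $d'$ be the largest power of two not exceeding $d$. Let $A:\mathbb R^{d'}\to\mathbb R^d$ be the coordinate inclusion, composed with a normalized Hadamard matrix if $q>2$. Following [CJ21], we use the reward vectors

$$r_j=\tfrac12R_{\max}(d')^{\max\{0,1/2-1/q\}}Ae_j,\qquad\|r_j\|_q=R_{\max}/2.$$

If $q>2$, we also add $\frac12R_{\max}(d')^{-1/q}$ to the first $d'$ coordinates of every reward. This makes all rewards nonnegative and admissible. It shifts $V$ by a known vector, so we ignore it below.

Let $c_0$ be the constant of Lemma A.1, and put $C_0=3/c_0$. For $z\in\{0,1\}^{d'\times k\times J}$, define

$$X_j(z)=\sum_{i=1}^k\big(z_{ji1}\oplus\dots\oplus z_{jiJ}\big).$$

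**Lemma 5.1 (Hardness of counting parities).** *Suppose that instances indexed by $z$ share their rewards and satisfy the following.*

1. *$V_z=y+\frac{\lambda}{d'k}\sum_jX_j(z)r_j$, where $y$ and $\lambda$ are fixed and $|\lambda|\ge C_0Wd'k/N$.*
2. *The transition oracle is $\big(I\oplus\bigoplus_\iota U_{\iota,z_\iota}\big)D_0$. Here $D_0$ is fixed, the bits $\iota$ act on mutually orthogonal subspaces, and $\|U_{\iota,0}-U_{\iota,1}\|\le\eta$.*

*Then estimation requires at least $d'kJ/(50\eta)$ transition queries.*

*Proof.* Fix $(i,l)$ and all bits other than $z_{jil}$, $j\in[d']$. On this subcube, $X$ equals a constant plus a string $\mathbf b\in\{0,1\}^{d'}$. Flipping $z_{jil}$ flips $b_j$.

A correct output has $\ell_1$-error at most $d^{1-1/p}\varepsilon$. By condition 1, after translation and scaling it is within $c_0d$ of $OA\mathbf b$ in $\ell_1$-norm. By Lemma A.1, each output is therefore correct for at most $2^{d'/10}$ strings.

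Let $p_{\mathbf b}(o)$ be the probability of output $o$. Let $\tilde p_{\mathbf b}(o)$ equal this probability if $o$ is correct, and zero otherwise. The edge-isoperimetric inequality [Har64] says that a subset $Y$ of the cube spans at most $\frac12|Y|\log_2|Y|$ edges. Apply it to the level sets of $\mathbf b\mapsto\tilde p_{\mathbf b}(o)$, integrate over the level, and sum over $o$. This yields

$$\mathbb E_{\mathbf b,j}\sum_o\min\{\tilde p_{\mathbf b}(o),\tilde p_{\mathbf b\oplus e_j}(o)\}\le\frac1{10}.$$

Restoring the incorrect outputs adds at most $2/3$. So the output distributions of neighboring inputs have average total variation distance greater than $1/5$. Averaging over the subcubes, the purified final states satisfy

$$\mathbb E_{z,\iota}\|\varphi_z-\varphi_{z\oplus e_\iota}\|^2\ge\frac1{25}.$$

We conclude with the adversary argument of [Amb02]. This average is initially zero, and input-independent unitaries preserve it. Let $\Pi_\iota$ project onto the subspace of bit $\iota$. The input-dependent part of a query, possibly controlled or inverted, changes the average by at most

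$$2\eta\,\mathbb E_{z,\iota}\|\Pi_\iota\varphi_z\|\,\|\Pi_\iota\varphi_{z\oplus e_\iota}\|\le2\eta\,\mathbb E_{z,\iota}\|\Pi_\iota\varphi_z\|^2\le\frac{2\eta}{d'kJ}.\qquad∎$$

### 5.2 Lower bounds on the number of transition queries

Throughout this subsection, assume that $H\ge C$, $N\ge Cd$ and $n\ge d+2$, for a large constant $C$. Unused states are absorbing and unreachable.

Put $h=\lfloor H/4\rfloor$. In the two discounted settings, $\gamma^t\ge1/2$ for $t\le2h$. Hence the times $h+1,\dots,2h$ carry total weight at least $W/10$.

The first family is a multivariate version of the leaking-state instances in [AMK12, WSK+21].

**Lemma 5.2 (The precision term).** *All three settings require $\Omega(N\sqrt H)$ transition queries.*

*Proof.* Take $k=J=1$ and $\Delta=320C_0d'/N\le1$. From $s_0$, the walk moves to a uniformly random state $u_j$, $j\in[d']$, whose reward is $r_j$. At each later step it leaves for a common absorbing state, which has no reward, with probability $\mu_{z_j}=(1+\Delta z_j)/(2h)$.

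The walk is at $u_j$ at time $t\ge1$ with probability $(1-\mu_{z_j})^{t-1}/d'$. For $h<t\le2h$,

$$(1-\mu_0)^{t-1}-(1-\mu_1)^{t-1}\ge\frac\Delta2\Big(1-\frac1h\Big)^{2h}\ge\frac\Delta{32}.$$

At other times this difference is nonnegative. Thus condition 1 of Lemma 5.1 holds, with $|\lambda|\ge\Delta W/320$. In the exact-depth setting, we use the reward of the state visited at time $h+1$.

Let $D_0$ prepare the self-loop at $u_j$, and let bit $j$ rotate it towards the absorbing state by the angle $\arcsin\sqrt{\mu_{z_j}}$. Then $\eta=O(\Delta/\sqrt h)$, and Lemma 5.1 gives $\Omega(d'\sqrt h/\Delta)=\Omega(N\sqrt H)$. ∎

For the other two families, set

$$k=\Big\lfloor\frac{N}{20C_0d'}\Big\rfloor,\qquad K=d'k=\Theta(N).$$

Condition 1 then only requires $|\lambda|\ge W/20$. In its first step, the walk enters one of $K$ disjoint components $(j,i)$ uniformly at random.

**Lemma 5.3 (The state term for path-dependent rewards).** *The exact-depth and cumulative-depth settings require $\Omega(\min\{n\sqrt H,NH\}/\log H)$ transition queries.*

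*Proof.* If $n<3K$, Lemma 5.2 suffices. Otherwise, put

$$w=\Big\lfloor\min\Big\{\frac n{3K},\sqrt{\frac h{48\ln h}}\Big\}\Big\rfloor\ge1,\qquad\Delta=w\sqrt{\frac{12\ln h}h}\le\frac12.$$

Each component has states $(a,c)\in[w]\times\{0,1\}$ and is entered at $(1,0)$. It holds $J=w^2$ bits $z_{aa'}$. From $(a,c)$, the walk moves to $(a',c')$, where $a'$ is uniform and $c'=z_{aa'}$ with probability $(1+\Delta)/2$. In total there are $2wK+1\le n$ states.

Consider the transitions from time $2t$ to time $2t+1$, for $1\le t\le\lfloor h/2\rfloor$. They give independent noisy observations of uniformly random bits of the component. Let $Y_{aa'}$ be the sum of $(-1)^{c'}$ over the observations of $z_{aa'}$. In component $(j,i)$, pay the reward

$$\frac12\Big(1-\prod_{a,a'}\operatorname{sgn}Y_{aa'}\Big)r_j,\qquad\text{with }\operatorname{sgn}0=0.$$

It is paid at time $T$ in the exact-depth setting, and at times $h+1,\dots,2h$ in the cumulative-depth setting.

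In the joint law of these sums, flipping $z_{aa'}$ just negates $Y_{aa'}$. Hence the product of signs has mean $\vartheta\cdot(-1)^{\sum z_{aa'}}$, for some $\vartheta$ independent of $z$. For $z=0$, optimizing an exponential moment gives

$$\Pr[Y_{aa'}\le0]\le\Big(1-\frac{1-\sqrt{1-\Delta^2}}{w^2}\Big)^{\lfloor h/2\rfloor}\le e^{-\Delta^2h/(6w^2)}=h^{-2}.$$

By a union bound, $\vartheta\ge1-2/h\ge1/2$. So condition 1 holds with $\lambda\ge W/20$.

Let $D_0$ prepare a uniform $a'$ with $c'=0$. The bit $z_{aa'}$ then rotates $c'$, on the subspace with source label $a$ and target label $a'$ in its component. The two possible angles differ by $\arcsin\Delta\le2\Delta$. Lemma 5.1 gives

$$\Omega(Kw^2/\Delta)=\Omega\big(Kw\sqrt{h/\ln h}\big).$$

Substituting $w$ proves the claim. ∎

The last family slows down the parity ladders of [CJ21].

**Lemma 5.4 (The state term for path-independent rewards).** *The path-independent setting requires $\Omega(\min\{\sqrt{NnH},NH\})$ transition queries.*

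*Proof.* If $n<5K$, Lemma 5.2 suffices. Otherwise, put $J=\lfloor\min\{n/(5K),h/2\}\rfloor$ and $\mu=2J/h$.

Each component has states $(l,c)$ with $0\le l\le J$ and $c\in\{0,1\}$, and is entered at $(0,0)$. From $(l-1,c)$, the walk moves to $(l,c\oplus z_{jil})$ with probability $\mu$, and otherwise stays. Level $J$ is absorbing. Only $(J,1)$ has a reward, namely $r_j$. There are $2(J+1)K+1\le n$ states.

The time to traverse a component has a law independent of $z$, with mean $h/2$. By Markov's inequality, the walk reaches level $J$ by time $h+1$ with probability at least $1/2$. So condition 1 holds with $\lambda\ge W/20$.

Let $D_0$ prepare the self-loops. Each bit then applies rotations by the angle $\arcsin\sqrt\mu$, controlled on its two source states. Thus $\eta=O(\sqrt\mu)$, and Lemma 5.1 gives $\Omega(KJ/\sqrt\mu)=\Omega(K\sqrt{Jh})$. ∎

### 5.3 Results

**Theorem 5.5 (Lower bounds).** *There is a universal constant $C$ such that the following holds whenever $H\ge C$, $N\ge Cd$ and $n\ge d+2$, for all $p$, $q$ and $O$. The exact-depth and cumulative-depth problems on $n$ states require*

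$$\Omega\Big(N\sqrt H+\frac{\min\{n\sqrt H,NH\}}{\log H}\Big)$$

*transition queries. Their complexity is therefore $\widetilde\Theta(\min\{NH,(N+n)\sqrt H\})$. The path-independent problem requires*

$$\Omega\big(N\sqrt H+\min\{\sqrt{NnH},NH\}\big)$$

*transition queries.*

*Proof.* Combine Lemmas 5.2–5.4. The matching upper bound is Theorem 4.7. ∎

For $n\ge NH$, the second bound recovers the $\Omega(NH)$ bound of [CJ21]. It holds for $\varepsilon=O(T^*R_{\max}d^{\xi-1})$, a range larger than theirs by a factor of order $T^*$.

## 6 Applications

### 6.1 Policy evaluation and policy gradients

Consider a fixed policy with rewards in $[0,1]$, and put $\Gamma=1/(1-\gamma)$. Theorem 4.7 estimates the value of one initial state with

$$\widetilde O\big(\Gamma^{3/2}/\varepsilon+n\sqrt\Gamma\big)$$

transition queries. The earlier bounds are $\widetilde O(\Gamma^2/\varepsilon)$ [CJ21] and, at high precision, $\widetilde O(n\Gamma^{3/2}/\varepsilon)$ [WSK+21].

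Cornelissen and Jerbi also express the policy gradient as a cumulative-depth value on state-action pairs. Its rewards depend on the path, so Theorem 4.7 applies with $n$ equal to the number of such pairs.

### 6.2 Simulators that leave a workspace

Suppose that the transition oracle produces $\sum_{s'}\sqrt{P(s,s')}|s'\rangle|w_{s,s'}\rangle$, with unknown workspace states $w_{s,s'}$. Lemma 4.2 remains valid: include the workspaces of the read cards in $\Gamma_{x,\pi}$, and that of the next card in $a_{x,\pi}$. The norms and the identities in (2) do not change.

We can prepare full stacks directly with $nL$ queries. In this weaker model, the proof of Theorem 4.7 therefore gives $\widetilde O(N\sqrt H+nH)$ transition queries.

## 7 Discussion & Outlook

Once the state space is given, the precision term depends on the square root of the walk length. For path-dependent rewards, the remaining cost $n\sqrt H$ is necessary up to logarithms, until it exceeds the cost $NH$ of running every walk in full.

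Three questions remain open. For path-independent rewards with $N\ll n\ll NH$, our bounds differ by up to $\widetilde O(H^{1/4})$. Our lower bounds do not cover $N<Cd$ or $n<d+2$. Finally, we do not bound the gate complexity of the unitaries supplied by Lemma 2.1.

## Appendix A: Vertices of a rotated cube in an $\ell_1$-ball

The next lemma plays the role of the concentration bound in [CJ21, Appendix B]. We need arbitrary centers, and we give a counting proof.

**Lemma A.1 (Few vertices in a small ball).** *There is a constant $c_0>0$ with the following property. For $d\le2d'$, every linear isometry $A:\mathbb R^{d'}\to\mathbb R^d$ and every $y\in\mathbb R^d$, at most $2^{d'/10}$ strings $\mathbf b\in\{0,1\}^{d'}$ satisfy $\|A\mathbf b-y\|_1\le c_0d$.*

*Proof.* Let $h_2$ denote the binary entropy. Choose $0<c_0\le1/8$ with $3h_2(c_0)+h_2(4c_0)\le1/20$.

Round each coordinate of $A\mathbf b-y$ towards zero. The result is an integer vector of $\ell_1$-norm at most $r=\lfloor c_0d\rfloor$. There are at most $\binom{2d+r}{r}\le2^{3dh_2(c_0)}$ such vectors.

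The remainder has entries of magnitude below one and $\ell_1$-norm at most $c_0d$. Its squared Euclidean norm is therefore at most $c_0d$. Since $A$ is an isometry, two strings with the same rounded vector differ in at most $4c_0d$ positions. Each rounded vector thus accounts for at most $2^{dh_2(4c_0)}$ strings.

The total is at most $2^{d/20}\le2^{d'/10}$. ∎
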